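# Acceleration through Zero-Mean Bidirectional Updates: A Dual-Gradient Threshold for Fractional Moments on Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic bidirectional parameter updates (SBPU) diversify federated learning by adding random ± multiples of recent global updates to the model sent to each client. Existing analysis aims to match the rate of FedAvg. We ask whether such perturbations can be faster when their coefficients follow any schedule drawn before training. We consider strongly convex quadratics with a common Hessian, exact local gradients, and no coupling between parameters that receive different signs. Let τ be the time scale of FedAvg, which is the condition number when clients take one local step.

The expected loss can never improve on FedAvg. Nevertheless, for every $0<p<1$, we construct a rule using two past updates that halves the $p$-th moment of each error component in $O_p(\tau^{(1+p)/2})$ rounds. For small $p$, this gives nearly the optimal $\sqrt\tau$ rate with high probability, although the mean trajectory is exactly that of FedAvg. We also prove that every rule using one past update needs $\Omega_p(\tau/\log^{4/p-1}\tau)$ rounds for the same moment guarantee. As $p\to0$, the optimal exponent is therefore 1 with one past update and 1/2 with two or more.

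## 1. Introduction

In federated learning (FL), clients train locally and a server combines their models. FedAvg [2] sends the same model to every client. Mutation methods [1, 3] send each client a different model, obtained by moving groups of parameters forward or backward along recent global updates.

Recently, Goel et al. [1] proposed SBPU, which perturbs each convolutional filter along either $g=w_n-w_{n-1}$ or $g'=w_n-w_{n-2}$. Their convergence theorem states a rate comparable to that of FedAvg. They compare variants with one, two and three past models, called SingleGrad, DualGrad and TripleGrad, and leave more elaborate bidirectional rules for future work. Their theorem gives no role to the second past model.

This raises two questions. 1) Can perturbations with fair random signs converge faster than FedAvg? 2) Does the number of past models matter?

On a quadratic, the perturbations disappear from the expected iterate, which suggests a negative answer to the first question. However, an expectation can be sustained by rare bad runs while almost all runs converge much faster. Moments of order $p<1$ detect this difference.

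**Our Contributions:** We answer both questions for quadratics with a common Hessian, exact gradients and uncoupled sign groups. The coefficients may vary over time but do not depend on the iterates.

- We construct a dual-gradient rule with time scale $O_p(\tau^{(1+p)/2})$ in the $p$-th moment. It combines $g$ and $g'$ under one sign. The guarantee also holds locally for identical clients with a twice continuously differentiable, strongly convex loss (Theorem 1).
- We prove that no single-gradient rule gains more than a polylogarithmic factor in any fixed moment (Theorem 2 and Proposition 5).
- We show that three past updates give the optimal leading term $O(\sqrt\tau\log(1/\varepsilon))$ with high probability (Theorem 3).
- We show that a polynomial speedup remains when clients draw their signs independently (Theorem 4).

These results concern the limits of the mechanism. Our rules use large perturbations, and ordinary momentum remains the simpler way to obtain the rate $\sqrt\tau$.

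## 2. Related work

FedMut [3] mutates layers along the last global update. SBPU [1] uses filter-wise signs and a second update, with an analysis modelled on Li et al. [4]. That analysis bounds the cost of mutation in expected loss. To our knowledge, acceleration by such mutations has not been shown before, nor has a separation between one and two past updates.

On quadratics, Chebyshev step sizes [5] and momentum [6] attain the optimal square-root rate. Random step sizes attain it almost surely [7], and Altschuler and Parrilo [8] extend this to separable convex functions. Their mean step exceeds the usual one by a factor of order $\sqrt\kappa$, whereas our perturbations leave the mean trajectory unchanged. Other recent work preserves momentum acceleration in the presence of multiplicative noise [9]. Here the noise is the only source of acceleration.

Our construction draws on three earlier ideas.

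- Multiplicative noise can stabilize an equilibrium [10, 11]. In that literature the noise is proportional to the displacement from the equilibrium, which an optimizer does not know.
- Delayed feedback control uses only differences of past states [12], and it can be applied intermittently [13].
- Shugart and Altschuler [14] combine the identity $(I+A)(I-A)=I-A^2$ with Chebyshev steps to accelerate gradient descent–ascent. They also discuss randomized schedules. Their min–max problem supplies the two variables on which $A$ acts. We must create the second variable from the update history, and we prove that one past update is insufficient for polynomial acceleration.

Our lower bound uses hypercontractivity [15] and the integral inequality behind the classical $\cos\pi\rho$ theorem [16]. Its new ingredient is an approximate symmetry between positive and negative curvature.

## 3. Preliminaries

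### 3.1. Overview of Federated Learning

There are $K$ clients with losses $f_i$ on $\mathbb R^d$, and $w^*$ minimizes their average. In round $n$, client $i$ trains from a model $u_{i,n}$. The server averages the results to obtain $w_{n+1}$. Parameters are divided into $F$ groups, called filters, and each filter shares its perturbation coefficients.

**Assumption 1:** $f_i(w)=\frac12(w-w_i^*)^\top H(w-w_i^*)$, where $\mu I\preceq H\preceq LI$ and $\kappa=L/\mu$.

**Assumption 2:** Each client takes $E$ exact gradient steps of size $1/L$ per round.

**Assumption 3:** $H$ is block diagonal with respect to the filters.

Assumption 3 is vacuous when $F=1$. It also holds for the output filters of a linear convolutional layer under squared loss.

Let $\bar u_n$ be the average of the transmitted models, and put $Q=(I-H/L)^E$. Then $w_{n+1}-w^*=Q(\bar u_n-w^*)$. The possible eigenvalues of $Q$ fill $[0,1-1/\tau]$, where

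$$\tau=\frac1{1-(1-1/\kappa)^E}=\Theta(1+\kappa/E).$$

We assume $\tau\ge8$ throughout.

### 3.2. Bidirectional Rules and Their Round Complexity

A *bidirectional rule of depth $m$* sends, on filter $j$,

$$u_{i,n}[j]=w_n[j]+\sum_{k=1}^m\beta_{i,n,j,k}\,(w_n-w_{n-k})[j],$$

where $w_n=w_0$ for $n<0$. The array $\beta$ is drawn before training. Its law may depend on $\tau$, but it must be invariant under negating all coefficients of any one round. SingleGrad, DualGrad and TripleGrad are such rules, of depths 1, 2 and 3. A round with zero coefficients is called *plain*.

Fix a filter and an eigenvector of $Q$ within it, with eigenvalue $q$. After $n$ rounds, the error in this direction has been multiplied by $x_n=x_n(q)$, where

$$x_{n+1}=q\Big(x_n+\sum_{k=1}^m a_{n,k}(x_n-x_{n-k})\Big),\qquad x_n=1\ \ (n\le0).\tag{1}$$

Here $a_{n,k}$ is the client average of $\beta_{i,n,j,k}$. By invariance, the sequence $(a_n)$ is a mixture of sequences $(s_nc_n)$, with deterministic $c_n\in\mathbb R^m$ and independent fair signs $s_n$.

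Conversely, every such sequence can be realized while perturbing all clients. Let $k_0=1$ for odd $K$ and $k_0=2$ for even $K$. For each filter and round, draw the client signs uniformly subject to their sum being $\pm k_0$, and use the coefficients $Kc_n/k_0$.

**Definition.** $N_m(\tau,p)$ is the least $n$ for which some rule of depth $m$ satisfies

$$\mathbb E|x_n(q)|^p\le\tfrac12\qquad\text{for every }q\in[0,1-1/\tau].$$

FedAvg gives $N_m(\tau,p)\le\lceil\tau/p\rceil$.

## 4. Methodology

### 4.1. Storing a Second Variable with the Dual-Gradient Mechanism

We store an auxiliary variable in a very small perturbation and later recover it with a second difference. Below, $g$ and $g'$ are recomputed in every round.

> **Algorithm 1: Dual-gradient module**
>
> **Input:** scale $M\ge1$, number of cycles $k$.
>
> Run two plain rounds. Then repeat $k$ times, with fresh signs $s,s'$:
> 1. *Read:* run a round with perturbation $sM(g'-2g)$.
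> 2. *Write:* run a round with perturbation $s'\big((1+1/M)g-g'\big)$.
> 3. Run a plain round.

Put $\lambda=1-q$, $r=M\lambda$ and $\theta=1/M$. Before each cycle, the last three errors have the form $(x,qe,q^2e)$, with $e=x+\theta v$. Initially $v=0$.

The read perturbation is $\Delta=s(v-r\lambda e)$. In the write round, $g=q\Delta-\lambda q^2e$ and $g'-g=-\lambda qe$. The cycle therefore ends in the same form, with

$$x^+=q(q^2e+\Delta),\qquad v^+=s'(q\Delta-\lambda q^2e+rqe).\tag{2}$$

Since $\lambda=r\theta$, the module multiplies the error by a random polynomial $X(r,\theta)$, and $X(0,\theta)=1$.

Write $D_s=\mathrm{diag}(1,s)$. At $\theta=0$, Eq. (2) applies to $(x,v)$ the matrix

$$D_{ss'}(I+sA),\qquad A=\begin{pmatrix}0&1\\r&0\end{pmatrix}.$$

Use $AD_s=sD_sA$ to move all diagonal factors to the left. As $A^2=rI$, we obtain

$$X(r,0)=\frac12\prod_{j=1}^k(1+\sigma_j\sqrt r)+\frac12\prod_{j=1}^k(1-\sigma_j\sqrt r),\tag{3}$$

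where $\sigma_j=s_j\prod_{i<j}s_is_i'$ are independent fair signs.

Two opposite signs contribute $1-r=1-M\lambda$. This is the multiplier of a descent step with server learning rate $M$. Typically all but $O(\sqrt k)$ signs can be paired, although Eq. (3) has mean one. For example, when $k=3$, it equals $1-r$ with probability 3/4 and $1+3r$ with probability 1/4.

### 4.2. Overall Schedule

Long steps amplify directions of high curvature, so we combine modules of many scales.

> **Algorithm 2: One epoch**
>
> **Input:** exponent $\alpha\in(0,1)$, positive integers $J,C_1$.
> 1. For $j=1,\dots,J$, run an independent module at scale $M_j=(J/j)^{1/\alpha}$.
> 2. Run $C_1J$ plain rounds.

### 4.3. Convergence Analysis

**Theorem 1 (Two past updates accelerate).** Let $0<p<1$ and $\varepsilon,\delta\in(0,1/2)$. With suitable parameters, Algorithms 1 and 2 give

$$N_2(\tau,p)\le C_p\,\tau^{(1+p)/2}.$$

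Under Assumptions 1–3, repeated epochs achieve $\|w_n-w^*\|\le\varepsilon\|w_0-w^*\|$ with probability at least $1-\delta$ after

$$n=O_p\Big(\tau^{(1+p)/2}\log\frac d{\varepsilon\delta}\Big)$$

rounds. The same bound holds under Assumption 2 when $F=1$ and the clients share a $C^2$ loss $f$ with $\mu I\preceq\nabla^2f\preceq LI$. In that case, $w_0$ must lie in a neighbourhood of $w^*$ that depends on $f$, $\delta$ and the rule.

**Theorem 2 (Lower bound for one past update).** For every $0<p<1$, there is $c_p>0$ such that

$$N_1(\tau,p)\ge\frac{c_p\,\tau}{(\log\tau)^{4/p-1}}.$$

Theorem 2 allows unbounded coefficients and magnitudes that are correlated across rounds. Its hard instances are one-dimensional quadratics with identical clients. Full proofs are in the supplementary material.

## 5. Results Obtained

### 5.1. Comparison of Depths

| Rule | Fixed $0<p<1$ | Fixed $p\ge1$ |
|---|---|---|
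| FedAvg | $\Theta(\tau)$ | $\Theta(\tau)$ |
| Best rule of depth 1 | $\tau^{1-o(1)}$ | $\Theta(\tau)$ |
| Best rule of depth $m\ge2$ | $\Omega(\sqrt\tau)$ and $O(\tau^{(1+p)/2})$ | $\Theta(\tau)$ |

*Table 1. Rounds needed to halve the $p$-th moment, from Theorems 1 and 2 and Proposition 5.*

### 5.2. Ablation Study

We now vary the ingredients of the construction. A third past model removes the loss in the exponent at high accuracy.

**Theorem 3 (Three past updates).** Let $\varepsilon,\delta\in(0,1/2)$. There is a rule of depth 3 with

$$n=O\Big(\sqrt\tau\log\frac1\varepsilon+\tau^{3/2}\log^2\tau\,\log\frac{\tau F}\delta\Big)$$

rounds such that, with probability at least $1-\delta$, every filter satisfies $\max_{0\le q\le1-1/\tau}|x_n(q)|\le\varepsilon$.

The constructions above coordinate signs across clients. Polynomial acceleration does not require this.

**Theorem 4 (Independent client signs).** For every $K$, there are $\alpha<1$, $p>0$ and $C$ with the following property. For every $\tau$, some rule of depth 2 halves the $p$-th moment within $C\tau^\alpha$ rounds, with all clients using the same deterministic coefficients multiplied by independent fair signs.

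The remaining limits are elementary. Part (b) is a form of the classical Chebyshev barrier.

**Proposition 5.**

(a) For every depth and $p\ge1$, $\mathbb E|x_n(q)|^p\ge q^{np}$. In particular, the expected loss is never below that of FedAvg.

(b) For every depth and $p>0$, $N_m(\tau,p)\ge\frac{\log2}{\pi p}\sqrt{\tau-1}$. Every realization satisfies $\max_q|x_n(q)|\ge e^{-\pi n/\sqrt{\tau-1}}$.

(c) Suppose the perturbation in Eq. (1) is always at most $\rho|x_n-x_{n-1}|$ in magnitude, with $\rho<1$, as in the regime analysed in [1]. At $q=1-1/\tau$, every realization needs at least $(1-\rho)\tau/3$ rounds to reach $|x_n|\le1/2$.

(d) Without Assumption 3, there is a quadratic with time scale $\tau$ on which SBPU, with its published sign list, follows FedAvg exactly for every schedule of diversity rates.

## 6. Conclusion and Future Work

In the quadratic setting studied here, zero-mean mutation can come arbitrarily close to the optimal acceleration exponent. Two past updates are necessary and sufficient for a polynomial improvement in fractional moments.

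Several questions remain open. Theorem 2 concerns fixed moments and does not cover almost-sure rates. The exact depth-two exponent for fixed $p$ is unknown, and our constant $C_p$ is not explicit. We also do not know whether acceleration is possible under Assumption 3 if each client must use only $g$ or only $g'$ on a filter, as in the published list. Our results make no claim about stochastic gradients or privacy.

---

# Supplementary Material

## A. Proof of Theorem 1

**Lemma 1.** Consider a module of fixed length that uses no history from before its start. Suppose it multiplies the error by $X(M\lambda,1/M)$, where $X$ is a random polynomial with finitely many outcomes and $X(0,\theta)=1$. Put $\phi(r,\theta)=\log\mathbb E|X(r,\theta)|^p$. If $0<\alpha<1$ and

$$\int_0^\infty\phi(r,0)\,r^{-1-\alpha}\,dr<0,\tag{4}$$

then Algorithm 2, with suitable $J$ and $C_1$, halves the $p$-th moment in $O(\tau^\alpha)$ rounds.

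*Proof.* Since $X-1$ is divisible by $r$, there is $C$ such that $\phi(r,\theta)\le C\log(1+r)$ for $r\ge0$ and $0\le\theta\le1$.

Put $\Lambda=J\lambda^\alpha$. By independence, the logarithm of the moment after the $J$ modules is

$$S=\sum_{j=1}^J\phi\big((\Lambda/j)^{1/\alpha},(j/J)^{1/\alpha}\big)=\Lambda\int_0^\infty\psi(u)\,du.$$

Here $\psi(u)$ is the summand with $j=\lceil\Lambda u\rceil$, or zero if this index exceeds $J$. We have $\psi(u)\le C\log(1+u^{-1/\alpha})$, which is integrable because $\alpha<1$. In particular, $S\le C'\Lambda\le C'J$.

Along any sequence with $\Lambda\to\infty$ and $\lambda\to0$, we have $j/\Lambda\to u$ and $j/J\to0$ for each fixed $u$. Hence $\psi(u)\to\phi(u^{-1/\alpha},0)$. The reverse Fatou lemma gives

$$\limsup\frac S\Lambda\le\alpha\int_0^\infty\phi(r,0)r^{-1-\alpha}dr<0.$$

There are therefore constants $\lambda_0,\Lambda_0>0$ such that $S\le-1$ whenever $\lambda\le\lambda_0$ and $\Lambda\ge\Lambda_0$.

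Choose $J=\lceil\Lambda_0\tau^\alpha\rceil$. This handles $1/\tau\le\lambda\le\lambda_0$, since plain rounds only decrease the moment. For $\lambda>\lambda_0$, the plain rounds add at most $-pC_1J\lambda_0$ to its logarithm. Taking $C_1\ge(C'+1)/(p\lambda_0)$ again makes the total at most $-1$. ∎

**The moment bound.** We verify Eq. (4) for Algorithm 1 with $\alpha=(1+p)/2$. Let $\chi(t)=\frac12(|1+t|^p+|1-t|^p)$. The substitution $t=1/u$ gives

$$\begin{aligned}
2\int_0^\infty\frac{\chi(t)-1}{t^{2+p}}dt
&=\int_0^\infty\big((u+1)^p+|u-1|^p-2u^p\big)du\\
&=\lim_{R\to\infty}\frac{(R+1)^{p+1}+(R-1)^{p+1}-2R^{p+1}}{p+1}=0.
\end{aligned}$$

Since $\log\chi<\chi-1$ wherever $\chi\ne1$, there is $t_0\in(0,1)$ with

$$\int_{t_0}^\infty t^{-2-p}\log\chi(t)\,dt<0.$$

By Eq. (3) and subadditivity of $|\cdot|^p$, we have $\phi(t^2,0)\le\log2+k\log\chi(t)$. For $t\le1$, the variable $X(t^2,0)$ is nonnegative with mean one, so Jensen's inequality also gives $\phi(t^2,0)\le0$. The integral in Eq. (4) is thus at most

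$$2\int_{t_0}^\infty\big(\log2+k\log\chi(t)\big)t^{-2-p}dt.$$

This is negative for a sufficiently large $k$ depending only on $p$. Lemma 1 proves the bound on $N_2$.

**The probability bound.** After $t$ epochs, each of the $d$ eigendirection multipliers has $p$-th moment at most $2^{-t}$. By Markov's inequality, the probability that any of them exceeds $\varepsilon$ in magnitude is at most $d\varepsilon^{-p}2^{-t}$.

**The local bound.** In an orthonormal eigenbasis of $\nabla^2f(w^*)$, define $P(e)=\sum_l|e_l|^p$. For each of the finitely many sign patterns, the epoch map is $C^1$ and fixes $w^*$. Its derivative there is the epoch map of the quadratic approximation.

Subadditivity now gives $\mathbb EP(e^+)\le\frac12P(e)+o(P(e))$, where $e$ and $e^+$ are the errors before and after an epoch. This is at most $\frac23P(e)$ on some set $\{P\le\rho_0\}$.

The process $(3/2)^tP(e_t)$, stopped on leaving this set, is a nonnegative supermartingale. By the maximal inequality, it stays below $P(e_0)/\delta$ with probability at least $1-\delta$. If $P(e_0)\le\delta\rho_0$, no exit occurs on this event. Finally, use $\|e\|^p\le P(e)\le d\|e\|^p$. ∎

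## B. Proof of Theorem 2

We show that a depth-one rule has nearly the same moments at opposite curvatures. We then show that a subharmonic function vanishing at the origin cannot be very negative on both real half-axes.

### B.1. Tools

For $0<\alpha<1$, we use the standard integrals

$$\int_0^\infty\frac{\log(1+t)}{t^{1+\alpha}}dt=\frac\pi{\alpha\sin\pi\alpha},\qquad
\int_0^\infty\frac{\log|1-t|}{t^{1+\alpha}}dt=\frac{\pi\cos\pi\alpha}{\alpha\sin\pi\alpha}.\tag{5}$$

Put $z=1/q-1$ and $z_0=1/(\tau-1)$. The admissible positive values of $q$ correspond to $z\ge z_0$. At every depth, $x_n$ is a polynomial in $q$ of degree at most $n$, with $x_n(1)=1$. Hence

$$y_n(z)=(1+z)^nx_n$$

is a polynomial in $z$ with $y_n(0)=1$.

Let $\nu$ be the probability measure with density $\alpha z_0^\alpha z^{-1-\alpha}$ on $[z_0,\infty)$. By Eq. (5),

$$\int\log(1+z)\,d\nu\le\frac{\pi z_0^\alpha}{\sin\pi\alpha}.\tag{6}$$

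For $1/2\le\alpha<1$ and every $b>0$,

$$\int\log|1-z/b|\,d\nu\ge\cos(\pi\alpha)\int\log(1+z/b)\,d\nu.\tag{7}$$

Indeed, $\log|1-t|-\cos(\pi\alpha)\log(1+t)$ is negative on $(0,1)$ and increases from $-\infty$ to $\infty$ on $(1,\infty)$. Its integral against $t^{-1-\alpha}dt$ is zero. All its tail integrals are therefore nonnegative, which is Eq. (7).

For a multilinear polynomial $G=\sum_Sc_S\prod_{j\in S}\sigma_j$ in independent fair signs, Bonami's inequality [15] states that

$$\|G\|_4^2\le\sum_S3^{|S|}c_S^2.\tag{8}$$

For $G\not\equiv0$, the Paley–Zygmund inequality gives $\Pr(|G|\ge\|G\|_2/2)\ge\frac9{16}(\|G\|_2/\|G\|_4)^4$. Thus, for $0<p\le1$,

$$\mathbb E|G|^p\ge\tfrac14\big(\|G\|_2/\|G\|_4\big)^4\,\|G\|_2^p.\tag{9}$$

### B.2. Transfer Matrices

Fix a depth-one rule. For now, assume that its magnitudes $|a_j|$ are deterministic and nonzero. Write $a_0\cdots a_{j-1}=\sigma_jb_j$ with $b_j>0$. The $\sigma_j$ are independent fair signs.

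For $j\ge1$, Eq. (1) becomes

$$y_{j+1}-y_j=a_j(y_j-y_{j-1}-zy_{j-1}),\qquad y_0=y_1=1.$$

Using the state $\big(y_{j-1},(y_j-y_{j-1})/(\sigma_jb_j)\big)$, we obtain

$$y_n(z)=e_1^\top T_n(z)\cdots T_1(z)e_1,\qquad
T_j(z)=I+\sigma_j\begin{pmatrix}0&b_j\\-z/b_j&0\end{pmatrix}.\tag{10}$$

Let $U(z)=\log\mathbb E|y_n(z)|^p$ for complex $z$. This is the logarithm of a finite sum of exponentials of subharmonic functions, so it is subharmonic. It is bounded below because $\mathbb Ey_n=1$ and there are finitely many outcomes. Also, $U(0)=0$ and $U(z)=O(\log|z|)$ at infinity.

By the Hadamard representation [17], a subharmonic function with these properties has the form

$$U(z)=\int\log|1-z/\zeta|\,d\omega(\zeta),$$

where $\omega$ is a finite positive measure and $\int\log(1+1/|\zeta|)\,d\omega<\infty$. Define

$$V(r)=\int\log(1+r/|\zeta|)\,d\omega(\zeta).$$

Then $V$ is concave, grows at most logarithmically, and satisfies $V(0)=0$ and $U(z)\le V(|z|)$.

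For real $z$, we have $|1-z^2/\zeta^2|\ge\big|1-z^2/|\zeta|^2\big|$. Integrating Eq. (7) against $\omega$ therefore gives

$$\int\big(U(z)+U(-z)\big)d\nu\ge(1+\cos\pi\alpha)\int V\,d\nu.\tag{11}$$

### B.3. Approximate Reflection Symmetry

Fix $z>0$. Give an interval $\mathcal I\subseteq\{1,\dots,n\}$ the weight

$$W(\mathcal I)=z^2\sum_{\substack{j<k\\ j,k\in\mathcal I}}b_k^2/b_j^2.$$

Partition $\{1,\dots,n\}$ from left to right into maximal intervals of weight at most one. This is possible because singletons have weight zero. Call these intervals *blocks*, and let $B(z)$ be their number.

**Lemma 2.** There is an absolute constant $C\ge1$ such that

$$U(-z)\le U(z)+\sum_{\text{blocks }\mathcal I}\log\big(1+C(|\mathcal I|z)^{p/2}\big).$$

*Proof.* In Eq. (10), replace $z$ by $-z$ one block at a time. Consider a block of length $\ell$ with matrix product $T_{\mathcal I}$. The expressions before and after its replacement are $\mathbf u^\top T_{\mathcal I}(\pm z)\mathbf v$. The vector $\mathbf u$ depends only on later signs, and $\mathbf v$ only on earlier signs.

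Negating all earlier signs changes $\mathbf v$ to $D_{-1}\mathbf v$. We may therefore insert a fresh fair sign $\sigma_0$ without changing either law. Condition on $\mathbf u$ and $\mathbf v$, and put

$$G_\pm=\mathbf u^\top T_{\mathcal I}(\pm z)D_{\sigma_0}\mathbf v.$$

It suffices to prove that $\mathbb E|G_-|^p\le(1+C(\ell z)^{p/2})\,\mathbb E|G_+|^p$.

*Path expansion.* Expand $G_+$ over paths $\gamma\in\{1,2\}^{\ell+1}$ of matrix indices. At site $j$, staying has weight 1. An up jump $1\to2$ has weight $-\sigma_jz/b_j$, and a down jump $2\to1$ has weight $\sigma_jb_j$.

The monomial of a path contains $\sigma_j$ exactly at its jumps. It contains $\sigma_0$ exactly when the path starts at 2. Distinct paths thus have distinct monomials. Let $c_\gamma$ be their coefficients. The coefficients of $G_-$ are $(-1)^{\#\text{up jumps}}c_\gamma$.

If all coefficients vanish, there is nothing to prove. Otherwise, give path $\gamma$ the probability $c_\gamma^2/\|G_+\|_2^2$.

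*Comparison in $L^2$.* At a fixed site, let $P_{ab}$ be the probability of the transition $a\to b$. It is the squared transition weight multiplied by a factor depending only on $a$ and a factor depending only on $b$. Consequently,

$$P_{12}P_{21}=z^2P_{11}P_{22}\le z^2/4.$$

Call the less likely jump direction at this site *rare*, breaking ties arbitrarily. It has probability at most $z/2$.

In $G_-$, negate $\sigma_j$ at every site where the down jump is rare. The resulting polynomial $\widetilde G_-$ has the same law as $G_-$. Its coefficient on $\gamma$ is $(-1)^{\#\text{rare jumps}}c_\gamma$. Orthogonality and a union bound give

$$\|\widetilde G_--G_+\|_2^2\le2\ell z\,\|G_+\|_2^2.\tag{12}$$

*Comparison in $L^p$.* An *excursion* is an up jump at $j$ together with the next down jump at $k$. Erasing all excursions from a path preserves its endpoints and leaves a monomial of degree at most three. The original path is determined by this reduced path and its set of excursions.

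Each excursion adds two to the degree and multiplies the squared coefficient by $z^2b_k^2/b_j^2$. By Eq. (8) and $W(\mathcal I)\le1$,

$$\|G_+\|_4^2\le27\prod_{\substack{j<k\\j,k\in\mathcal I}}\big(1+9z^2b_k^2/b_j^2\big)\,\|G_+\|_2^2\le27e^9\|G_+\|_2^2.$$

Eq. (9) now bounds $\|G_+\|_2^p$ by an absolute constant times $\mathbb E|G_+|^p$. Finally, subadditivity and Eq. (12) give

$$\mathbb E|G_-|^p\le\mathbb E|G_+|^p+(2\ell z)^{p/2}\|G_+\|_2^p.\qquad∎$$

**Lemma 3.** With $R=(81e)^{1/p}$, we have $B(z)\le4RV(z)+6$.

*Proof.* By maximality, the union of two consecutive blocks has weight greater than one. There are thus $h=\lfloor B(z)/2\rfloor$ disjoint intervals of weight greater than one.

The coefficient of $z^h$ in $y_n$ is

$$Y_h=(-1)^h\sum_{j_1<k_1<\dots<j_h<k_h}\ \prod_{l=1}^h\sigma_{j_l}\sigma_{k_l}\frac{b_{k_l}}{b_{j_l}}.$$

Keeping only the terms with one pair in each of these intervals shows that $\|z^hY_h\|_2\ge1$. Since $Y_h$ has degree $2h$, Eqs. (8) and (9) give

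$$\mathbb E|(Rz)^hY_h|^p\ge\tfrac14R^{ph}81^{-h}=e^h/4.$$

Cauchy's estimate bounds $|(Rz)^hY_h|$ by the maximum of $|y_n|$ on the circle of radius $Rz$. Since $|y_n|^p$ is subharmonic, its maximum there is at most three times its mean on the circle of radius $2Rz$. Taking expectations and using concavity of $V$,

$$e^h/4\le3e^{V(2Rz)}\le3e^{2RV(z)}.$$

Hence $B(z)\le2h+1\le4RV(z)+2\log12+1\le4RV(z)+6$. ∎

### B.4. Completing the Proof

Below, $C_p$ denotes constants depending only on $p$. For $0<\eta\le1$ and $u\ge0$,

$$\log(1+Cu^{p/2})\le\eta+C_p\eta^{1-2/p}\log(1+u).$$

For $u\le1$, this follows from $Cu^{p/2}\le\eta+C^{2/p}\eta^{1-2/p}u$. For $u>1$, it follows from $\log(1+Cu)\le C\log(1+u)$.

Put $c=1+\cos\pi\alpha\in(0,1]$ and $\eta=c/(4R)$. Lemmas 2 and 3, together with $\log(1+\ell z)\le\ell\log(1+z)$, give

$$U(-z)\le U(z)+cV(z)+\tfrac12+C_p\,c^{1-2/p}\,n\log(1+z).$$

Insert this into Eq. (11). The terms containing $V$ cancel. Since $\log\mathbb E|x_n|^p=U(z)-pn\log(1+z)$, Eq. (6) yields

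$$\int\log\mathbb E|x_n|^p\,d\nu\ge-\frac14-C_p\,c^{1-2/p}\frac{nz_0^\alpha}{\sin\pi\alpha}.$$

Choose $\alpha=1-1/\log\tau$, which exceeds $1/2$. Then $z_0^\alpha\le2e/\tau$, $\sin\pi\alpha\ge2/\log\tau$ and $c\ge2/\log^2\tau$. By Jensen's inequality,

$$\int\mathbb E|x_n|^p\,d\nu\ge\exp\Big(-\frac14-\frac{C_p\,n(\log\tau)^{4/p-1}}\tau\Big).\tag{13}$$

The left side is continuous in the magnitudes, so Eq. (13) also holds when some of them vanish. Neither $\nu$ nor the right side depends on the magnitudes. Averaging therefore extends Eq. (13) to every depth-one rule.

If the rule halves the moment for all admissible $q$, the left side is at most $1/2$. Since $\log2>1/4$, the theorem follows. ∎

## C. Proof of Theorem 3

Let $g''=w_n-w_{n-3}$. A module at scale $M\in[1,\tau]$ starts with three plain rounds and then runs $k$ cycles. Each cycle consists of a round perturbed by $s\big(Mg'-(M-1)g''\big)$, followed by a plain round.

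Before each cycle, the last four errors have the form

$$\big(v,\ qv,\ q(qv+\Delta),\ q^2(qv+\Delta)\big),$$

with $\Delta=0$ initially. Substitution shows that a cycle applies to $(v,\Delta)$ the matrix

$$D_s(q^2I+A),\qquad A=\begin{pmatrix}0&q\\q^3-q+(M-1)\lambda&0\end{pmatrix}.$$

The product of $k$ cycles is $D_{\sigma_k}\prod_{j=0}^{k-1}(q^2I+\sigma_jA)$, where $\sigma_0=1$ and $\sigma_j=s_1\cdots s_j$. The factors $q^2I\pm A$ commute, have maximum absolute row sum at most $2\tau$, and satisfy

$$(q^2I+A)(q^2I-A)=q(1-M\lambda)I.$$

Suppose that $k$ is even, $1\le h\le k/2$ is an integer, and $|\sum_{j<k}\sigma_j|\le2h$. We can then extract $k/2-h$ pairs of opposite signs. The module multiplier has magnitude at most

$$2\,|1-M\lambda|^{k/2-h}(2\tau)^{2h}.$$

Run $J=\lceil\sqrt\tau\rceil$ modules whose inverse scales are the $J$ Chebyshev nodes of $[1/\tau,1]$. On this interval, the classical estimate [5] gives

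$$\prod_{l=1}^J|1-M_l\lambda|\le2\Big(\frac{\sqrt\tau-1}{\sqrt\tau+1}\Big)^J\le2e^{-2}<e^{-1}.$$

Set $\Gamma=\lceil J\log(2\tau)\rceil$ and $k=16\Gamma h$. If every module meets the sign condition, the total multiplier is at most $e^{-k/2+4\Gamma h}=e^{-4\Gamma h}$ in magnitude, simultaneously for all $q$.

By Hoeffding's inequality, the condition fails for some module and filter with probability at most

$$2JFe^{-2h^2/k}=2JFe^{-h/(8\Gamma)}.$$

Choose

$$h=\Big\lceil\max\Big\{\frac{\log(1/\varepsilon)}{4\Gamma},\ 8\Gamma\log\frac{2JF}\delta\Big\}\Big\rceil.$$

The total of $J(2k+3)$ rounds has the stated order. ∎

## D. Proof of Theorem 4

Let $\xi_1,\xi_2$ be independent averages of $K$ independent fair signs. Consider a module with one plain round, followed by two rounds whose averaged perturbations are

$$\xi_1Mg\qquad\text{and}\qquad\xi_2\big(ag+bM(g'-g)\big).$$

Here $a$ and $b$ are constants to be chosen. Starting from error one, both $Mg$ in the first perturbed round and $M(g'-g)$ in the second equal $-r$. The multiplier therefore has the form required by Lemma 1, with

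$$X(r,0)=1-rZ,\qquad Z=\xi_1+a\xi_1\xi_2+b\xi_2.$$

We first choose $a,b$ so that $\mathbb E[Z\log|Z|]<0$. As a function of $(a,b)$, this expectation is a finite positive combination of terms $\ell\log|\ell|$, with $\ell$ affine. The outcome $\xi_1=\xi_2=1$ gives $\ell=1+a+b$, and no other outcome gives a nonzero multiple of this function. The expectation is therefore not differentiable at a generic point of the line $1+a+b=0$, so it is not identically zero. Replacing $b$ by $-b$ negates $Z$ in law, and the required choice exists.

As $p\downarrow0$, the function $p^{-1}\phi(r,0)$ decreases to $\mathbb E\log|1-rZ|$. It is bounded above by $\log(1+Cr)$. By monotone convergence and Eq. (5), the integral in Eq. (4), divided by $p$, tends to

$$\frac\pi{\alpha\sin\pi\alpha}\Big[\cos(\pi\alpha)\,\mathbb EZ_+^\alpha+\mathbb EZ_-^\alpha\Big],$$

where $Z_\pm=\max(\pm Z,0)$.

The bracket vanishes at $\alpha=1$, because $\mathbb EZ=0$. Its derivative there is $-\mathbb E[Z\log|Z|]>0$. It is thus negative for some $\alpha<1$. Eq. (4) then holds for sufficiently small $p$, and Lemma 1 applies. ∎

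## E. Proof of Proposition 5

(a) Condition on the vectors $c_n$ in the representation $a_n=s_nc_n$. Eq. (1) gives conditional mean $q^n$, and Jensen's inequality applies. The case $p=2$ gives the claim about the loss.

(b) Take $\alpha=1/2$ and factor $y_n(z)=\prod_l(1-z/\zeta_l)$. Since $|1-z/\zeta_l|\ge\big|1-z/|\zeta_l|\big|$ for $z>0$, Eq. (7) gives $\int\log|y_n|\,d\nu\ge0$. By Eq. (6), every realization satisfies

$$\int\log|x_n|\,d\nu\ge-\pi n\sqrt{z_0}.$$

This proves the bound on the maximum. Jensen's inequality also gives $\int\mathbb E|x_n|^pd\nu\ge e^{-p\pi n\sqrt{z_0}}$, which proves the bound on $N_m$.

(c) Until $x_n$ leaves $(1/2,3/2)$, we have

$$|x_{n+1}-x_n|\le\frac3{2\tau}+\rho|x_n-x_{n-1}|.$$

Every step up to the exit therefore has length at most $3/(2(1-\rho)\tau)$. Moving a distance of $1/2$ takes at least $(1-\rho)\tau/3$ rounds.

(d) Take one layer of $F$ scalar filters, with $F$ divisible by four. Let $\Pi$ be the orthogonal projection onto the all-ones vector $\mathbf1$. Put $H=\mu\Pi+L(I-\Pi)$ and $w_0-w^*=\mathbf1$. Then $Q=(1-1/\tau)\Pi$, so every global update is a multiple of $\mathbf1$.

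The published list contains each of $-2,-1,1,2$ equally often. Every client's perturbation therefore has coordinate sum zero, and $Q$ annihilates it. Hence $w_n-w^*=(1-1/\tau)^n\mathbf1$, exactly as for FedAvg. ∎
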